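# The Limits of Online Mechanism Design with an Inaccurate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate online VCG mechanism of Parkes, Singh and Yanovsky plans with a simulator of future arrivals, and fixes each agent's discount when that agent arrives. Its bound on the gain from misreporting is linear in the planning error. We determine how far this can be improved when the simulator is wrong by $\delta$ in total variation, summed over periods. We consider direct mechanisms with $T\ge4$ periods, at most $n\ge2$ report-independent decisions per period, arrivals that are independent across periods, and total value in $[0,1]$. Suppose the efficiency loss may be $\epsilon\in[4\delta,1/512]$, and each discount must be fixed within $d$ periods of the report. Then the best worst-case incentive error is

$$\Theta\Big(\min\Big\{\delta,\ \frac{\delta^2}{\epsilon}\big(T\ln n+n^{T-1-d}\big)\Big\}\Big).$$

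Thus no mechanism with payments of the online VCG form ($d=0$) improves on linear error by more than a constant factor until the permitted loss is of order $\delta n^{T-1}$. With unrestricted payments the threshold falls to $\delta T\ln n$, and no further. The optimal rate is attained with state-independent run-time and with payments that are known by each agent's reported departure.

## 1 Introduction

Online mechanism design studies a center that makes a sequence of decisions while self-interested agents come and go. The center wants to maximize total value, but it must rely on the agents to report their values. It must also weigh the agents who are present against those who have yet to appear, so both decisions and payments depend on a model of future arrivals.

Parkes and Singh [14] formulated the problem as a Markov decision process (MDP) and defined the online Vickrey-Clarke-Groves (VCG) mechanism. An agent pays its reported value for the decisions taken, less a discount computed on arrival. In the delayed VCG mechanism [8, 14], the discount is instead computed in the last period. Parkes, Singh and Yanovsky [15] combined online VCG with sparse sampling [11], and showed that a planning error of $\epsilon$ leads to an incentive error of at most $4\epsilon$. Their simulator is assumed to be correct. A simulator that is wrong by $\delta$ in total variation adds $O(\delta)$ to the planning error, and more sampling does not remove this term.

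Later guarantees have a similar character. Brustle, Cai and Daskalakis [3] obtain incentive error linear in the total variation error for static revenue maximization. Lyu et al. [12] learn a dynamic VCG mechanism from data, with the same rate for incentives as for efficiency. The closest negative result is due to Jehiel, Meyer-ter-Vehn and Moldovanu [10]. They show that regular allocation rules are generically not exactly implementable on a neighborhood of beliefs, in static problems with interdependent values and multi-dimensional types. These results do not determine whether a linear incentive error is necessary.

In this paper we find the optimal worst-case incentive error up to an absolute constant. Say that a mechanism has *lag* $d$ if each discount is fixed within $d$ periods of the report. Online VCG has lag $0$, and every mechanism, including delayed VCG, has lag $T-1$. In the model of Section 2, for $T\ge 4$ and $4\delta\le\epsilon\le1/512$, we prove that the optimal error at lag $d$ is the expression in the abstract. There are three consequences.

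- With payments of the online VCG form, the linear guarantee is optimal as soon as $n^{T-1}\ge\epsilon/\delta$. This holds for every policy and every way of computing the discount.
- Revising the discount as other agents arrive replaces the factor $n^{T-1}$ by $T\ln n$. The revisions can stop when the agent departs, so payments need not be delayed.
- No direct mechanism does better. In particular, exact truthfulness can cost a constant amount of welfare however small the model error is, even with private values.

Our mechanism uses several known ideas. These are entropy-regularized VCG [9, 4], soft value iteration [17], and transfers that track changes in continuation values [2, 1]. We also mix in a rarely used rule that makes incentives strict, as in [13, 7]. The lower bounds sum incentive constraints along paths and cycles, following Rochet [16], and compare nearby beliefs in the spirit of [10]. Logarithmic factors like ours also occur in smoothness bounds for soft-max functions [6].

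The horizon dependence in the lower bounds comes from one construction. The center must spread its efficiency loss over many independent ways of misreporting, whereas the error in its model can be concentrated on any one of them.

## 2 Preliminaries

**Online Mechanism Design.** There are $T$ periods. In period $t$ a batch of agents arrives, and the center then chooses $k_t$ from a set $K_t$ with $1\le|K_t|\le n$, where $n\ge2$. The sets $K_t$ do not depend on reports. Write $k=(k_1,\dots,k_T)$, and call $k$ a *completion* of each prefix $k_{\le t}$.

An agent's type consists of an arrival period, a departure period, and a valuation $v(k)\ge0$ that depends only on decisions during its stay. Its utility is its value minus its payment. Each period has a finite set of admissible batches. For any choice of one admissible batch per period, the total value of every $k$ is at most $1$.

Batches are independent across periods, with true laws $f=(f_t)$, which may differ from period to period. The center knows only a model $g=(g_t)$. Both are supported on admissible batches. An *instance* consists of the decision sets, the admissible batches and $g$.

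**Definition 1** *(model error) Let $\delta_t=\mathrm{TV}(f_t,g_t)$. We call $f$ $\delta$-close if $\sum_t\delta_t\le\delta$.*

Mechanisms are direct: each agent reports a type at most once, no earlier than its arrival. The center may use private coins, and payments have finite expectations.

**Definition 2** *(efficiency and incentives) A mechanism is $\epsilon$-efficient under $f$ if its expected total value with truthful reports is within $\epsilon$ of that of the best online policy for $f$. Truth-telling is an $\eta$-Bayesian-Nash equilibrium ($\eta$-BNE) under $f$ if no arriving agent can gain more than $\eta$ in expectation by deviating. The expectation is conditional on the agent's type and the history, with the other agents truthful and later batches drawn from $f$.*

A deviating agent may observe all other reports and past decisions, wait, report any valuation with range in $[0,1]$, or never report. Our lower bounds use only immediate reports of admissible types.

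**Definition 3** *(lag) Let $0\le d\le T-1$. A mechanism has lag $d$ if an agent who reports valuation $r$ in period $\tau$ pays $r(k)-D$, where the discount $D$ is determined by the center's coins and the reports received through period $\tau+d$.*

A truthful agent's utility is exactly its discount. The lag therefore measures how long that utility remains exposed to later arrivals.

**Definition 4** *(optimal incentive error) For given $T$ and $n$, let $\eta_d^*(\epsilon,\delta)$ be the infimum of the $\eta$ with the following property. Every instance has a lag-$d$ mechanism that, under all $\delta$-close $f$, is $\epsilon$-efficient and has truth-telling as an $\eta$-BNE.*

Our point of comparison is the following result, which we do not use in any proof.

**Theorem 1** *(Parkes, Singh & Yanovsky [15]) Suppose $g=f$. For every $\epsilon>0$, the sparse-sampling online VCG mechanism with accuracy $\epsilon$ is $\epsilon$-efficient and has truth-telling as a $4\epsilon$-BNE. Its run-time is independent of the number of states.*

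**Two Standard Inequalities.** If $\phi$ takes values in an interval of length $c$, then $|E_P\phi-E_{P'}\phi|\le c\,\mathrm{TV}(P,P')$. Pinsker's inequality states that $\mathrm{KL}(P\|P')\ge2\,\mathrm{TV}(P,P')^2$.

## 3 Solving the MDP Smoothly

Fix $d$ and $0<4\delta\le\epsilon\le1$, and put $s=d+1$. We smooth the planner in two ways. It uses a soft maximum. Also, from period $s$ onwards it occasionally *closes the market*, meaning that it fixes all remaining decisions at once and ignores later reports. The parameters are

$$\lambda=\frac{\epsilon}{4T\ln n},\qquad \mu=\frac{\epsilon}{240\,n^{T-s}},\qquad \rho_t=\begin{cases}\frac{\epsilon}{8}\,n^{s-t}&s\le t<T,\\ 0&\text{otherwise.}\end{cases}$$

Note that $\sum_t\rho_t\le\epsilon/4$.

A state consists of the past decisions and the sum $w$ of the valuations reported so far. Let $u$ denote the summed valuation of the next batch. Set $Q_T(k,w)=w(k)$ and define

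$$\begin{aligned}
V_t(k_{<t},w)&=\lambda\ln\sum_{k_t\in K_t}\exp\big(Q_t(k_{\le t},w)/\lambda\big) &&(t\le T),\\
C_t(k_{\le t},w)&=E_{u\sim g_{t+1}}V_{t+1}(k_{\le t},w+u)&&(t<T),\\
G_t(k_{\le t},w)&=\ln\big(\text{average of }e^{w(k)}\text{ over completions of }k_{\le t}\big)&&(t<T),\\
Q_t&=\rho_tG_t+(1-\rho_t)C_t&&(t<T).
\end{aligned}$$

We omit the decision prefix when it is clear.

**Definition 5** *(smoothed policy) While the market is open, choose $k_t$ with probability $\exp((Q_t-V_t)/\lambda)$. Then close the market with probability $\rho_t$. On closing, draw a completion $k$ with probability proportional to $e^{w(k)}$, and follow it to the end.*

**Lemma 1** *Let $h=w'-w$.*

- *(Range) If $h$ lies in $[c,c']$ on the completions of the relevant prefix, then $F(w')-F(w)\in[c,c']$ for each $F\in\{V_t,C_t,G_t,Q_t\}$.*
- *(Curvature) Let $s\le t<T$, and let $w,w'$ take values in $[0,2]$. Let $\omega=\max h-\min h$ over the completions of $k_{\le t}$. If $k$ is drawn by the closing rule for $w$, then*
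$$\rho_t\big[G_t(w')-G_t(w)-E\,h(k)\big]\ge\mu\omega^2.$$

**Proof:** Each operation in the recursion is monotone and commutes with adding a constant. This gives the first claim.

For the second, consider $x\mapsto G_t(w+xh)$ on $[0,1]$. Its derivative at $0$ is $E\,h(k)$. Its second derivative is the variance of $h$ under the closing rule for $w+xh$. That rule gives every completion probability at least $e^{-2}n^{t-T}$. Counting only a maximizer and a minimizer of $h$, the variance is at least $e^{-2}n^{t-T}\omega^2/2$. By Taylor's theorem and $4e^2<30$, the bracket is at least $n^{t-T}\omega^2/30$. Multiply by $\rho_t$. ∎

**Lemma 2** *The smoothed policy is $\epsilon$-efficient under every $\delta$-close $f$.*

**Proof:** Consider open states generated by admissible batches. Let $V_t^*$ and $W_t$ be the expected total value under $f$ of the optimal policy and of the smoothed policy from such a state. Both lie in $[0,1]$. We show by backward induction that

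$$V_t^*-V_t\le\sum_{j=t}^{T-1}(\delta_{j+1}+\rho_j),\qquad V_t-W_t\le(T-t+1)\lambda\ln n+\sum_{j=t}^{T-1}\delta_{j+1}.$$

For the first inequality, use $V_t\ge\max_{k_t}Q_t$. For $t<T$, also use $G_t\ge0$ and
$$E_fV_{t+1}^*\le\rho_t+\delta_{t+1}+(1-\rho_t)E_gV_{t+1}^*.$$

For the second, $V_t$ equals the mean of $Q_t$ under the policy plus $\lambda$ times the entropy of $k_t$, which is at most $\ln n$. Since $G_t$ is convex and $G_t(0)=0$, we have $G_t(w)\le E\,w(k)$ under the closing rule. Agents ignored after closing contribute non-negative value. Finally, $E_gW_{t+1}\le E_fW_{t+1}+\delta_{t+1}$. These facts give the induction step and the case $t=T$.

Adding the two bounds at $t=1$ gives a loss of at most $2\delta+\epsilon/4+\epsilon/4\le\epsilon$. ∎

## 4 Online Mechanism Design with Revised Discounts

Fix an agent, and let $z_t$ be the sum of all other reports through period $t$. For a valuation $r$ define

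$$M_t(r)=V_t(z_t+r)-V_t(z_t),\qquad N_t(r)=M_{t+1}(r)-\big[C_t(z_t+r)-C_t(z_t)\big].$$

Here $M_t(r)$ is the marginal contribution of $r$. The revision $N_t(r)$ is the amount by which the next marginal contribution exceeds the model's forecast of it.

**Definition 6** *(lag-$d$ mechanism) Run the smoothed policy. An agent who reports $r$ in period $\tau$, with the market open, pays $r(k)-D$, where*

$$D=M_\tau(r)+\sum_{t=\tau}^{s-1}N_t(r). \tag{1}$$

*The sum is empty if $\tau\ge s$. All other agents pay nothing.*

The discount is known in period $\max\{\tau,s\}\le\tau+d$. An agent who reports after closing has discount $r(k)$, which is known immediately. So the mechanism has lag $d$. By Lemma 1, $N_t(r)=0$ once $k_{\le t}$ determines $r(k)$. Hence the whole payment is known by the end of the reported departure period.

We now analyze an agent with true valuation $v$ who arrives in period $t_0$. We may assume the market is open, since otherwise its report has no effect. We may also assume its strategy is deterministic. Let $r$ be its report and $\tau$ the reporting period. If it makes no report while the market is open, take $r=0$ and read $M(r)$ as $0$. Let $r_t$ be the report in force, so that $r_t=0$ for $t<\tau$ and $r_t=r$ otherwise. Put

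$$t_1=\max\{t_0,s\},\qquad Y=v(k)-r(k)+M_{\max\{\tau,t_1\}}(r).$$

Under truth-telling, $Y=M_{t_1}(v)$. We first bound what a deviation can gain from period $t_1$ onwards.

**Lemma 3** *For every strategy and every $\delta$-close $f$,*
$$E\{Y-M_{t_1}(v)\}\le\min\{2\delta,\ \delta^2/(4\mu)\}.$$

**Proof:** Write $\Delta F=F(z_t+v)-F(z_t+r_t)$. From period $t_1$ on, we track a potential that is the sum of two terms.

- The *banked* term is $0$ before the report and $M_{\max\{\tau,t_1\}}(r)$ after it.
- The *gap* is $\Delta V_t$ before $k_t$ is chosen, $\Delta Q_t$ afterwards, and $(v-r)(k)$ once all of $k$ is fixed.

The potential starts at $M_{t_1}(v)$ and ends at $Y$. There are three kinds of step.

When the agent reports in period $t$, the banked term rises by $M_t(r)$ and the gap falls by the same amount.

When $k_t$ is chosen, the expected change is $E\{\Delta Q_t\}-\Delta V_t$. This is at most zero, because the soft maximum is convex and its gradient at $Q_t(z_t+r_t)$ is the law of $k_t$.

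After $k_t$ is chosen, for $t<T$, the market either closes or receives another batch. Let $\omega\le2$ be the oscillation of $v-r_t$ over the completions of $k_{\le t}$. By Lemma 1, closing contributes at most $\rho_t\Delta G_t-\mu\omega^2$ to the expected new gap. If the market stays open, the new gap is
$$V_{t+1}(z_t+u+v)-V_{t+1}(z_t+u+r_t).$$
As a function of $u$, this lies in an interval of length $\omega$, and its mean under $g_{t+1}$ is $\Delta C_t$. Its mean under $f_{t+1}$ is therefore at most $\Delta C_t+\delta_{t+1}\omega$. The expected change in the potential is at most

$$\delta_{t+1}\omega-\mu\omega^2\le\min\{2\delta_{t+1},\ \delta_{t+1}^2/(4\mu)\}.$$

Sum over $t$ and use $\sum_t\delta_t^2\le\delta^2$. ∎

**Theorem 2** *Let $0<4\delta\le\epsilon\le1$. Under every $\delta$-close $f$, the lag-$d$ mechanism is $\epsilon$-efficient and has truth-telling as an $\eta$-BNE, where*

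$$\eta=\min\Big\{4\delta,\ \frac{\delta^2}{\epsilon}\big(2T\ln n+60\,n^{T-1-d}\big)\Big\}.$$

**Proof:** Efficiency is Lemma 2. Let $\pi_t^r$ be the probability that the policy gives to the realized decision $k_t$ when the reports sum to $z_t+r$. For $t<s$ we have $Q_t=C_t$. So for every valuation $r$,

$$M_{t+1}(r)-M_t(r)=N_t(r)+\lambda\ln(\pi_t^r/\pi_t^0). \tag{2}$$

Substituting (2) into (1), the agent's utility is $Y-\lambda\sum_{t=t_0}^{t_1-1}\ln(\pi_t^{r_t}/\pi_t^0)$. Applying (2) to $v$ rewrites this as

$$M_{t_0}(v)+\sum_{t=t_0}^{t_1-1}N_t(v)-\lambda\sum_{t=t_0}^{t_1-1}\ln\frac{\pi_t^{r_t}}{\pi_t^v}+\big[Y-M_{t_1}(v)\big]. \tag{3}$$

The first term does not depend on the strategy, and the last two vanish under truth-telling.

Let $H$ record the other agents' batches and the decisions in periods $t_0,\dots,t_1-1$. Let $P$ and $P^v$ be its laws under the deviation and under truth-telling. The batch probabilities cancel in their likelihood ratio. Hence the third term of (3) has expectation $-\lambda\,\mathrm{KL}(P\|P^v)$.

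Given the history through $k_t$, the mean of $N_t(v)$ is the difference between the means of $M_{t+1}(v)$ under $f_{t+1}$ and $g_{t+1}$. This is a function of $H$ that does not otherwise depend on the strategy. Its absolute value is at most $\delta_{t+1}$, because $M_{t+1}(v)\in[0,1]$. So the second term of (3) has expectation $E_P\Phi(H)$, for a fixed function $\Phi$ with $|\Phi|\le\delta$.

With $x=\mathrm{TV}(P,P^v)$, the gain from the second and third terms is at most
$$2\delta x-2\lambda x^2\le\min\{2\delta,\ \delta^2/(2\lambda)\}.$$
Add the bound of Lemma 3 and substitute for $\lambda$ and $\mu$. ∎

The mechanism can be run from a simulator for $g$, as in [11, 15].

**Theorem 3** *For every $\zeta>0$, a sparse-sampling version of the mechanism has lag $d$ and meets both guarantees of Theorem 2 to within $\zeta$. Each estimate uses $O(T(nm)^T)$ simulator calls and evaluations of summed valuations, where $m$ is polynomial in $T$, $\ln n$, $1/\epsilon$ and $1/\zeta$.*

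**Proof:** Estimate each $C_t$ by averaging $m$ independent recursive estimates of $V_{t+1}$, and compute $G_t$ by enumeration. Use a fresh tree for each decision and for each value appearing in (1). Omit the revisions that vanish after departure.

Future arrivals add between $0$ and $1$ to every outcome. By monotonicity, each recursive estimate lies within an interval of length $1$ starting at its value with no further arrivals. Hoeffding's lemma then bounds the expected largest deviation of $n$ such averages from their means by $\chi=\sqrt{\ln(2n)/(2m)}$. The soft maximum is $1$-Lipschitz in the supremum norm. By induction, the estimates of $V_t$, and of the vectors $C_t$ and $Q_t$, have mean error at most $T\chi$ in that norm.

Changing $Q_t$ by at most $c$ in each coordinate changes the law of $k_t$ by at most $c/\lambda$ in total variation. So for any strategy, the sampled and exact runs can be coupled to agree except with probability $T^2\chi/\lambda$. Exact utilities lie in an interval of length at most $4T$, and a discount uses at most $4T$ estimates. Expected utilities and expected welfare therefore change by at most $4T^3\chi/\lambda+4T^2\chi$. Choose $m$ to make this at most $\zeta/2$. ∎

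## 5 Lower Bounds for Approximate Online Mechanisms

We describe instances whose total value is at most $8$. Dividing all values and payments by $8$ normalizes them and rescales $\epsilon$ and $\eta$ by the same factor. The theorems are stated in normalized units, with $\epsilon\le1/512$. The proofs use the larger units, in which $\epsilon\le1/64$. Throughout, $c>0$ denotes an absolute constant.

**The Reservation Problem.** There are $q\ge2$ early items and $q$ late items. An *early agent* is present in every period. The vector $y\in\{0,1\}^q$ records which early items it holds. After $y$ is fixed, a *late agent* arrives with type $x\in\{1,\dots,q\}$. The center then reserves at most one late item $\sigma\in\{0,1,\dots,q\}$ for the early agent, where $0$ means none.

The late agent needs every late item except $x$. Its value is $3$ if $\sigma\in\{0,x\}$, and $0$ otherwise. The early agent receives a bonus $1+b_\ell$, with $b_\ell\in[0,1]$, if it obtains both items numbered $\ell$. Write $X_\ell=y_\ell\mathbf 1[\sigma=\ell]$ for the indicator of this event.

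**Model error.** Under $g$, the type $x$ is uniform. Under $f^\ell$, it is set to $\ell$ with probability $\delta$ and is otherwise uniform. Nothing else changes, so each $f^\ell$ is $\delta$-close.

**Mistakes.** Fix the early agent's report. Let $p_\ell=\Pr(y_\ell=1)$, which does not depend on the law of $x$. Define

$$\mathcal E=\{\sigma\notin\{0,x\}\}\cup\{\sigma=0,\ y_x=1\},\qquad R_\ell=\Pr\nolimits_g\big(\mathcal E\text{ and }\ell\in\{\sigma,x\}\big).$$

Replacing $\sigma$ by $x$ never lowers the total value, and raises it by at least $1$ on $\mathcal E$. Also $\sum_\ell R_\ell\le2\Pr_g(\mathcal E)$.

**Lemma 4** *For every report and every $\ell$,*

$$|E_gX_\ell-p_\ell/q|\le R_\ell,\qquad \delta\,(p_\ell/2-qR_\ell)\le E_{f^\ell}X_\ell-E_gX_\ell\le\delta p_\ell.$$

**Proof:** Outside the event defining $R_\ell$, we have $X_\ell=y_\ell\mathbf 1[x=\ell]$. Since $y$ is independent of $x$, the first claim follows.

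Let $\bar X=E\{X_\ell\mid x=\ell\}$, $e_1=\Pr(\mathcal E\mid x=\ell)$ and $e_2=\Pr_g(\sigma=\ell,\ x\ne\ell)$. Then
$$R_\ell=e_1/q+e_2,\qquad p_\ell-e_1\le\bar X\le p_\ell,\qquad 0\le E_gX_\ell\le\bar X/q+e_2.$$
The difference to be bounded is $\delta(\bar X-E_gX_\ell)$. This is at most $\delta p_\ell$. Since $q\ge2$, it is at least $\delta(\bar X/2-e_2)\ge\delta(p_\ell/2-qR_\ell)$. ∎

**Mechanisms with a Short Lag.** If a discount is fixed before the late agent arrives, then misreporting a bonus is a bet on the model. We show that the center cannot afford to discourage all $q$ such bets.

**Theorem 4** *Let $0<\delta\le1$, $0<\epsilon\le1/512$ and $n^{T-1-d}\ge3$. There is a two-agent instance with the following property. If a lag-$d$ mechanism is $\epsilon$-efficient under $g$, and has truth-telling as an $\eta$-BNE under every $\delta$-close $f$, then*

$$\eta\ge c\min\{\delta,\ \delta^2n^{T-1-d}/\epsilon\}.$$

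**Proof:** Take $q=n^{T-1-d}-1$. There is only one decision in each of the first $d+1$ periods, and $y$ is the all-ones vector. The late agent arrives in period $d+2$. The $q+1$ remaining decision sequences are the choices of $\sigma$. The early agent's valuation is $\sum_\ell(1+b_\ell)X_\ell$.

Let $J=\lceil64\epsilon/(q\delta)\rceil$. The $b_\ell$ are independent, with a law $\nu$ that is an equal mixture of the uniform laws on $\{0,1/J,\dots,1\}$ and on $\{0,1\}$. Each grid point has mass at least $1/(4J)$, and each endpoint has mass at least $1/4$.

By efficiency, the mean of $\sum_\ell R_\ell$ over types is at most $2\epsilon$. We can therefore fix $\ell$, and all coordinates other than $b_\ell$, so that $E_\nu R_\ell\le2\epsilon/q$. Index the remaining types by $i=0,\dots,J$, with $b_\ell=i/J$. Writing $R(i)$ for $R_\ell$ at report $i$, we get

$$\frac1J\sum_iR(i)\le\frac{8\epsilon}q,\qquad R(0)+R(J)\le\frac{8\epsilon}q. \tag{4}$$

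Let $\beta_i$ and $\beta_i'$ be the means of $X_\ell$ at report $i$ under $g$ and $f^\ell$. Let $D_i$ be the expected discount. It is the same under both laws, because the mechanism has lag $d$. Consider type $i+1$ reporting $i$ under $f^\ell$, and type $i$ reporting $i+1$ under $g$. These deviations give

$$D_{i+1}+\eta\ge D_i+\beta_i'/J,\qquad D_i+\eta\ge D_{i+1}-\beta_{i+1}/J.$$

Add the two inequalities and sum over $i<J$. Using Lemma 4 with $p_\ell=1$, and then (4),

$$2J\eta\ \ge\ \frac1J\sum_{i<J}(\beta_i'-\beta_i)+\frac{\beta_0-\beta_J}J\ \ge\ \delta\Big(\frac12-8\epsilon\Big)-\frac{8\epsilon}{qJ}\ \ge\ \frac\delta8.$$

Hence $\eta\ge\delta/(16J)$. The claim follows because $J\le2\max\{1,64\epsilon/(q\delta)\}$. ∎

**Arbitrary Mechanisms.** A payment that depends on the late report can neutralize the bets above. To defeat such payments, we let the early agent's report also determine which early items it holds, and hence which bets matter.

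**Theorem 5** *Let $T\ge4$, $0<\delta\le1$ and $0<\epsilon\le1/512$. There is a three-agent instance with the following property. If a direct mechanism is $\epsilon$-efficient under $g$, and has truth-telling as an $\eta$-BNE under every $\delta$-close $f$, then*

$$\eta\ge c\min\{\delta,\ \delta^2T\ln n/\epsilon\}.$$

**Proof:** *The instance.* Take $q=\lfloor T/2\rfloor\lfloor\log_2n\rfloor$, so that $q\ge\max\{2,(T\ln n)/6\}$. Each of the first $\lfloor T/2\rfloor$ periods allocates $\lfloor\log_2n\rfloor$ early items. An item goes either to the early agent or to an incumbent, who arrives in period $1$ and has a known value of $3/q$ per item. The late agent arrives next. The remaining periods have $n$ decisions each, giving at least $2^q\ge q+1$ sequences, which we map onto the choices of $\sigma$.

Put $\gamma=32\epsilon\le1/2$. The early agent has parameters $(a_\ell,b_\ell)\in[0,1]^2$ and valuation

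$$v=\sum_\ell\Big[\frac{2-b_\ell+\gamma(2a_\ell-1)}q\,y_\ell+(1+b_\ell)X_\ell\Big]. \tag{5}$$

The coefficient of each $y_\ell$ lies in $[0,3/q]$. So all values are non-negative and the total is at most $8$.

Let $J=\lceil1152\epsilon/(q\delta)\rceil$. Let $\theta_0,\dots,\theta_{4J}=\theta_0$ run counterclockwise around the boundary of the unit square, starting at the origin, in steps of length $1/J$. The pairs $(a_\ell,b_\ell)$ are independent. Their law $\nu$ is an equal mixture of the uniform laws on these $4J$ points and on the four corners. Each point has mass at least $1/(8J)$, and each corner has mass at least $1/8$.

*Dividing the loss.* If $\sigma=x$ always, the expected total value under $g$, given the early agent's type, is
$$6+\frac\gamma q\sum_\ell(2a_\ell-1)p_\ell.$$
Define
$$\kappa_\ell=(2a_\ell-1)^+-(2a_\ell-1)p_\ell\ge0,\qquad L_\ell=\gamma\kappa_\ell/q+R_\ell/2.$$
The loss at this type is at least $(\gamma/q)\sum_\ell\kappa_\ell+\Pr_g(\mathcal E)\ge\sum_\ell L_\ell$.

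We can therefore fix $\ell$, and all pairs other than $(a_\ell,b_\ell)$, so that $E_\nu L_\ell\le\epsilon/q$. Writing $L(i)$ for $L_\ell$ at $\theta_i$, we get

$$\frac1J\sum_{i<4J}L(i)\le\frac{8\epsilon}q,\qquad\sum_{\text{corners}}L(i)\le\frac{8\epsilon}q. \tag{6}$$

Because $\gamma\le1/2$, we also have $\kappa_\ell+qR_\ell\le qL_\ell/\gamma$ and $R_\ell\le2L_\ell$.

*Summing around the square.* By (5), the valuation of type $(a,b)$ is $v_0+aA+bB$, where $v_0$ is fixed and
$$A=2\gamma y_\ell/q,\qquad B=X_\ell-y_\ell/q.$$
At report $\theta_i$, let $\xi_i=(\alpha_i,\beta_i)$ be the mean of $(A,B)$ under $g$, and let $\xi_i'=(\alpha_i,\beta_i')$ be its mean under $f^\ell$. The first coordinates agree because $y$ is chosen before $x$ is seen.

Let $U_i$ and $U_i'$ be the truthful utilities under the two laws, and put $h_i=\theta_{i+1}-\theta_i$. The incentive constraints between neighbors give

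$$U_{i+1}'+\eta\ge U_i'+\langle\xi_i',h_i\rangle,\qquad U_i+\eta\ge U_{i+1}-\langle\xi_{i+1},h_i\rangle.$$

Summing around the square cancels all utilities, and with them all payments:

$$8J\eta\ \ge\ \sum_i\langle\xi_i'-\xi_i,h_i\rangle+\sum_i\langle\xi_i-\xi_{i+1},h_i\rangle. \tag{7}$$

*The first sum.* Horizontal steps contribute nothing. On the side $a=1$, which is traversed upwards, $\kappa_\ell=1-p_\ell$. There Lemma 4 gives $\beta_i'-\beta_i\ge\delta(1/2-qL(i)/\gamma)$. On the side $a=0$, which is traversed downwards, $\kappa_\ell=p_\ell$. There Lemma 4 gives $\beta_i'-\beta_i\le\delta qL(i)/\gamma$. By (6), the first sum is at least
$$\delta(1/2-8\epsilon/\gamma)=\delta/4.$$

*The second sum.* The step $h_i$ is constant along each side, so the sum telescopes to the corners. Each horizontal side contributes at least $-2\gamma/(qJ)$, since $\alpha_i\in[0,2\gamma/q]$. The vertical sides together contribute at least $-\frac1J\sum_{\text{corners}}|\beta_i|$. Lemma 4 gives $|\beta_i|\le2L(i)$. By (6), the second sum is at least
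$$-\frac{4\gamma+16\epsilon}{qJ}=-\frac{144\epsilon}{qJ}\ge-\frac\delta8.$$

Thus (7) gives $\eta\ge\delta/(64J)$. The claim follows because $J\le2\max\{1,1152\epsilon/(q\delta)\}$. ∎

**Theorem 6** *For $T\ge4$, $n\ge2$, $0\le d\le T-1$ and $0<4\delta\le\epsilon\le1/512$,*

$$\eta_d^*(\epsilon,\delta)=\Theta\Big(\min\Big\{\delta,\ \frac{\delta^2}\epsilon\big(T\ln n+n^{T-1-d}\big)\Big\}\Big),$$

*with absolute constants.*

**Proof:** The upper bound is Theorem 2. For the lower bound, use Theorem 5 if $n^{T-1-d}\le T\ln n$. Otherwise $n^{T-1-d}>4\ln2>2$, and Theorem 4 applies. ∎

Taking $\epsilon=1/512$ in Theorem 5 also gives the following.

**Corollary 1** *For every $\delta\in(0,1]$ there is an instance with three agents, four periods and binary decisions in which every direct mechanism that is exactly Bayesian-Nash incentive compatible under all $\delta$-close $f$ has efficiency loss greater than $1/512$ under $g$.*

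**Scope.** The condition $\epsilon\ge4\delta$ is necessary up to its constant. If a late agent values one of two earlier-committed options, with probabilities $1/2\pm\delta$ of unknown sign, then every policy loses at least $\delta$ for one of the signs.

The lower bounds assume nothing about computation, individual rationality or budget balance. They are worst-case statements, proved with multi-dimensional types and period-dependent arrival laws, and they do not cover mechanisms that ask agents to report beliefs. They also concern error in the model. Error that comes only from private sampling of a correct model is a different matter, and in static problems it is compatible with exact incentive compatibility [4, 5].
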